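# Near-Minimax Static Regret for Online Distributed Zeroth-Order Optimization with Smooth Strongly Pseudoconvex Costs and Interior Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the static regret of online distributed optimization when the global cost is smooth and strongly pseudoconvex and each agent observes one noisy function value per round. For convex costs the static regret is $\sqrt T$ up to logarithms, however the minimizers move. We show that this fails for strongly pseudoconvex costs and find the correct rate. We assume a fixed dimension $M$, interior minimizers, sufficiently large bounds on the Hessians and the observed values, and a known bound $\Gamma\ge1$ on the cumulative deviation of the minimizers. Queries are free of charge and messages are unrestricted. Up to logarithmic factors, the minimax static regret is then
$$\sqrt T\,(T^{1/4}\Gamma)^{2\kappa/(4+5\kappa)}.$$
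Here $\kappa=\max\{M/9,(M-1)/7\}$ for oblivious environments with $\Gamma\le\sqrt T$, and $\kappa=M/5$ for adaptive environments with $\Gamma\le T$. In adaptive environments, methods whose states are determined by the past, such as single-point gradient methods, incur static regret at least $T^{3/5}\Gamma^{2/5}$ up to logarithms. They are therefore polynomially suboptimal in every dimension.

**Keywords** multi-agent systems; strongly pseudoconvex function; single-point feedback; static regret; lower bound

## 1 Introduction

Online distributed optimization with a strongly pseudoconvex sum of costs was studied with exact gradients in [2]. Yan, Ma and Lu [1] replaced the gradients by single-point estimates. They state a dynamic regret bound of order $T^{5/6}\sqrt{(1+\Gamma_T)\ln T}$, where $\Gamma_T$ is the cumulative deviation of the minimizers. They also define the static regret, whose benchmark is the best fixed point, and note that this benchmark is less demanding. Their bound covers it, but becomes vacuous near $\Gamma_T=T^{1/3}$. We ask how far the bound can be improved for the static benchmark, and whether $\Gamma_T$ can be removed from it.

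For convex costs it can be removed. Static regret $\sqrt T$ is attainable up to logarithms [3], even against adaptive environments [4, 5], and this order is optimal for smooth strongly convex costs [6]. Path lengths enter when the benchmark moves. For smooth strongly convex costs and comparators of path length $P$, Liu et al. [7] prove a lower bound $T^{3/5}P^{2/5}$ and an upper bound $T^{2/3}P^{1/3}$, up to logarithms. The nonconvex bandit results in [8, 9] also concern moving benchmarks. Without any convexity, the static regret has a dimension-dependent exponent [10], but the hard instances behind this fact are not uniformly strongly pseudoconvex. To our knowledge, the best static lower bound available for the class in [1] was $\sqrt T$.

In this paper, we determine the minimax static regret up to logarithms, under the restrictions listed in the abstract. It exceeds $\sqrt T$ by a power of $T$ even when $\Gamma_T\le1$, and it grows polynomially with $\Gamma_T$. Its exponent depends on the dimension and on whether the environment is adaptive. For oblivious environments, the formula changes between dimensions four and five.

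The lower bounds rest on strongly pseudoconvex functions whose average is exactly flat on a ball. The upper bounds rest on a converse principle. If many points are nearly optimal in hindsight, then a weak prediction of the current gradient already does better than all of them.

Several tools are borrowed. These are hidden-arm lower bounds and exponential weights [11], decoupled exploration [12], adaptive discretization against an adversary [13], convexification by an increasing transform [14], and interleaving to absorb delays [15]. Betting on a clipped running sum is related to [16]. The adaptive environment pushes against the learner's current distribution, as in [17].

Section 2 gives the model and the algorithm. Section 3 states and proves the results. Section 4 evaluates the exponents, and Section 5 concludes.

**Notations:** The coordinate vectors of $\mathbb R^M$ are $e_1,\dots,e_M$, $\mathbb B_r$ is the closed ball of radius $r$ about $0$, and $Q=[-1,1]^M$. The constants $c,C>0$ may change from line to line and depend only on the fixed data $M,n,G,\Lambda,\mu,L,C_1$ below. We write $a\lesssim b$ for $a\le C(\ln T)^Cb$. "With high probability" means with failure probability at most any prescribed negative power of $T$, so union bounds over $T^C$ events are allowed. $\mathbb E_t$ is the expectation given the past and the costs of round $t$.

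## 2 Problem Formulation

### 2.1 Basic Graph Theory

The $n$ agents exchange messages of unrestricted size over a time-varying digraph.

**Assumption 1** For every $k\ge0$, the union of the graphs of rounds $kG+1,\dots,(k+1)G$ is strongly connected.

A message that every agent forwards therefore reaches all agents within $nG$ rounds.

### 2.2 Online Distributed Pseudoconvex Optimization

In round $t=1,\dots,T$, agent $i$ selects a state $x_i(t)\in\Lambda$ and one query point in $\Lambda$. As in [1], only the state is charged. The global cost is $g^t=\sum_ig_i^t$, and its minimizer on $\Lambda$ is $m_t$.

**Assumption 2** $\Lambda$ is compact and convex, and contains $3Q$.

**Assumption 3** Each $g^t$ is $C^2$ with $\|\nabla^2g^t\|\le L$, and for all $x,y\in\Lambda$,
$$\langle\nabla g^t(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\nabla g^t(y),y-x\rangle\ge\mu\|y-x\|^2.\tag{1}$$

**Assumption 4** A query of agent $i$ at $x$ returns a value in $[-C_1,C_1]$ with conditional mean $g_i^t(x)$.

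**Assumption 5** Every $m_t$ lies in $Q$, and so does some minimizer of $\sum_tg^t$ on $\Lambda$.

The static regret and the deviation are
$$R_i^s(T)=\sum_{t=1}^Tg^t(x_i(t))-\min_{u\in\Lambda}\sum_{t=1}^Tg^t(u),\qquad \Gamma_T=\sum_{t<T}\|m_{t+1}-m_t\|.$$
We require $\Gamma_T\le\Gamma$ surely. The agents know $T$, $\Gamma$ and the fixed data.

**Remark 1** Condition (1) is the strong pseudomonotonicity used in the proofs of [1], whose Assumption 3 has a sign misprint. Regret is measured on the global cost, as in [1, (35)]. The interiority conditions in Assumptions 2 and 5 are additional. Our lower bounds remain valid without them, but our upper bounds use them.

Let $\mathcal H_t$ consist of all states, queries and returned values before round $t$. An *oblivious* environment fixes all costs in advance. An *adaptive* environment may choose the costs of round $t$ using $\mathcal H_t$. An algorithm is *predictable* if its states in round $t$ are deterministic functions of $\mathcal H_t$. Algorithm (9) of [1] is predictable for every choice of step sizes.

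For $\kappa>0$, put
$$q=(T^{1/4}\Gamma)^{\frac4{4+5\kappa}},\qquad \mathcal R_\kappa=\sqrt{Tq^\kappa}=\sqrt T\,(T^{1/4}\Gamma)^{\frac{2\kappa}{4+5\kappa}},\qquad w=\sqrt{\mathcal R_\kappa/T}.$$
Then
$$Tw^4=q^\kappa,\qquad Tw^5q=\Gamma.\tag{2}$$

### 2.3 Online Distributed Algorithms

Agent 1 draws the random numbers of the algorithm and floods them during the first $nG+1$ rounds. Afterwards all agents query the same point and flood their values. The sum $F$ of these values satisfies $|F|\le nC_1$ and is unbiased for $g^t$ at the query.

Every agent runs the same $nG+1$ independent copies of the procedure below, one on each residue class of rounds. Each copy receives its feedback before it acts again, and its minimizers have deviation at most $\Gamma$. It thus suffices to bound the regret of one copy against all $u\in Q$ simultaneously.

Let $R=\mathcal R_\kappa(\ln T)^p$ for a large constant $p$, and let $J=\lceil\log_2T\rceil+1$. Epoch $k=0,1,\dots$ has $\tau_k=2^k$ rounds, except that the last one may be cut short. A *cell* is a dyadic subcube of $Q$. Boundary points are assigned so that the cells form nested partitions.

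**Step 1 (partition).** Each earlier epoch $j$ has produced a function $\hat D_j$ on $Q$ in Step 5. It estimates how much better the algorithm did than each fixed point. Put $Z_k=\max\{0,\hat D_0,\dots,\hat D_{k-1}\}$. Starting from $Q$, split a cell $I$ of side $h$ whenever
$$\tau_kh^2>R+\frac{\inf_IZ_k}{JML}.\tag{3}$$
The side $h_k(u)$ of the leaf containing $u$ then satisfies
$$\tau_kh_k(u)^2\le R+\frac{Z_k(u)}{JML}.\tag{4}$$
The *arms* of the epoch are the vertices of all cells in the tree and of their $3^M-1$ congruent neighbors. They lie in $3Q$, and their number is denoted by $K_k$.

**Step 2 (queries).** In each round the query goes to the arms, the tracker or the sensors, with probability $1/3$ each. The arm or the sensor is chosen uniformly. If there are no sensors, their query is discarded. Put $\hat g^t(a)=3K_kF$ if arm $a$ is chosen, and $\hat g^t(a)=0$ otherwise.

The tracker and the sensors use single-point gradient estimators. An estimator at $y$ with radius $\delta$, served with probability $\varpi$, queries $y+\delta v$ with $v$ uniform on $\{\pm e_l\}$. It outputs $\hat\nabla_t=MFv/(\varpi\delta)$ when served, and $0$ otherwise. By Taylor's formula,
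$$\|\hat\nabla_t\|\le C/(\varpi\delta),\qquad\|\mathbb E_t\hat\nabla_t-\nabla g^t(y)\|\le C\delta.\tag{5}$$

**Step 3 (tracker).** In each epoch, start at $0$ and run $y_{t+1}=\mathrm{Proj}_Q(y_t-\delta^4\hat\nabla_t/\mu)$, using the estimator at $y_t$ with radius $\delta$. Take $\delta=\min\{1,(\Gamma/\tau_k)^{1/5}\}$ in the adaptive case and $\delta=\min\{1,(\ln T/\tau_k)^{1/4}\}$ in the oblivious case. Let $\bar y_k$ be the final iterate.

**Step 4 (signals).** A *signal* is a sequence $z_t\in[-1,1]$ over the epoch, with $z_t$ computed before round $t$. The zero signal is always included.

In the adaptive case, include $z_t=(a-y_t)_l/\|a-y_t\|$ for every arm $a$ and coordinate $l$, with $0/0=0$.

In the oblivious case, a *sensor* of epoch $k\ge1$ is a cell of side $b\ge1/T$ within distance $\Upsilon b$ of $\bar y_{k-1}$. The factor $\Upsilon\lesssim1$ is fixed in Lemma 8, so there are $\lesssim1$ sensors. Each runs an estimator at its center with radius $b$. For every sensor, coordinate $l$, and powers of two $N\in[1,\tau_k]$ and $\eta\in[T^{-2},1]$, cut the epoch into blocks of length $N$. Number the rounds of a block $1,\dots,N$ and include
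$$z_t=\Big(1-\frac{t-1}N\Big)\,\psi\Big(\eta\sum_{r<t}(\hat\nabla_r)_l\Big),\qquad\psi(s)=\max\{-1,\min\{1,s\}\}.\tag{6}$$

**Step 5 (states).** For arms $a,a'$ and a signal $z$, the *expert* $(a,a',z)$ plays $a$ with probability $(1-z_t)/2$ and $a'$ otherwise. Run exponential weights over all experts, with the losses induced by $\hat g^t$ and rate $(3nC_1\sqrt{K_kT})^{-1}$. Draw the state from the resulting distribution $\pi_t$ on the arms. At the end of the epoch, set
$$\hat D_k(a)=\sum_t\big(\hat g^t(a)-\langle\pi_t,\hat g^t\rangle\big)$$
at the arms, and define $\hat D_k$ on each leaf by multilinear interpolation from its vertices.

## 3 Main Results

Throughout, Assumptions 1–5 hold and $T$ is sufficiently large. The lower bounds also require $L,C_1\ge L_0\mu$ for a constant $L_0=L_0(M,\Lambda)$.

**Theorem 1** *Let $1\le\Gamma\le\sqrt T$ and $\kappa=\max\{M/9,(M-1)/7\}$. In every oblivious environment, the algorithm of Section 2.3 has $\mathbb E R_i^s(T)\lesssim\mathcal R_\kappa$ for all $i$. For every algorithm and agent $i$, some oblivious environment gives $\mathbb ER_i^s(T)\ge c\mathcal R_\kappa$.*

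**Theorem 2** *Let $1\le\Gamma\le T$ and $\kappa=M/5$. In every adaptive environment, the algorithm of Section 2.3 has $\mathbb ER_i^s(T)\lesssim\mathcal R_\kappa$ for all $i$. For every algorithm and agent $i$, some adaptive environment gives $\mathbb ER_i^s(T)\ge c\mathcal R_\kappa/\ln^2T$.*

**Theorem 3** *Let $1\le\Gamma\le T$. For every predictable algorithm and agent $i$, some adaptive environment gives $\mathbb ER_i^s(T)\ge cT^{3/5}\Gamma^{2/5}/\ln^2T$.*

**Remark 2** The lower bounds hold even if the agents pool their information instantly. They also hold if queries may range over a larger bounded set, with the constants depending on that set. Hence they apply to the algorithm of [1]. Theorem 3 obtains against a fixed point the order that [7] obtains against a moving comparator.

### 3.1 Lower Bounds

Let $\omega$ be a smooth radial function with values in $[0,1]$ that equals $1$ on $\mathbb B_1$ and $0$ outside $\mathbb B_2$. We use the same letter in dimension one. The first lemma gives functions with a common minimizer whose average is exactly linear near the origin.

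**Lemma 1** *There are constants $\Omega\ge4$, $A\ge8\Omega$, $\mu_0>0$ and a finite family of smooth functions $(f_a)_{a\in\mathcal A}$ on $\mathbb R^M$, depending only on $M$, with the following properties.*

*(a) Each $f_a(x)$ equals $\|x\|^2/2$ outside $\mathbb B_{2A\Omega}$.*

*(b) If $P$ is supported in $\mathbb B_{2\Omega}$ and $\|P\|_{C^2}\le1/8$, then $f_a+P$ satisfies (1) on $\mathbb R^M$ with modulus $\mu_0$, and its minimizer is $-Ae_1$.*

*(c) The average of the $f_a$ is $f_{\rm e}+f_{\rm o}$, where $f_{\rm o}(x)=Ax_1\omega(x/(A\Omega))$. The function $f_{\rm e}$ is even and nonnegative, vanishes on $\mathbb B_2$, and is at least $\|x\|^2/4$ outside $\mathbb B_\Omega$.*

**Proof** Choose $\varsigma\in(0,1]$ so that the Hessian of $\varsigma x_j\omega(4x)$ has norm at most $1/8$. Let $\mathcal A=\{e_1\}\cup\{e_1\pm\varsigma e_j:j\ge2\}$ and $b_0=\frac{M-1}{2\varsigma^2}-\frac12$. Then
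$$\tfrac12\|x\|^2+b_0x_1^2-\frac1{4\varsigma^2}\sum_{a\ne e_1}\langle a,x\rangle^2=0.\tag{7}$$
For $\rho\ge4$, put $\phi_{e_1}(s)=|\mathcal A|b_0s^2\omega(s/\rho)$. For $a\neq e_1$, put $\phi_a(s)=-\frac{|\mathcal A|}{4\varsigma^2}s^2\omega(s/4)$. By (7), the even function
$$f_*(x)=\tfrac12\|x\|^2+\frac1{|\mathcal A|}\sum_a\phi_a(\langle a,x\rangle)$$
vanishes on $\mathbb B_2$.

If $M=1$, then $f_*\ge0$ directly. If $M\ge2$, then $b_0\ge0$. In that case (7) gives $f_*\ge0$ for $|x_1|\le\rho$, and elsewhere $f_*\ge\rho^2/2-C$ with $C$ independent of $\rho$. Fix $\rho$ so that $f_*\ge0$ everywhere, and define
$$f_a(x)=\tfrac12\|x\|^2+f_{\rm o}(x)+A\langle a-e_1,x\rangle\,\omega(4x/A)+\phi_a(\langle a,x\rangle)\,\omega(x/\Omega).$$

Property (a) is immediate. The third terms average to zero, so $f_{\rm e}$ is pointwise a convex combination of $f_*$ and $\|x\|^2/2$. These two differ by a bounded function, which gives (c) for large $\Omega$.

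Let $f=f_a+P$. The Hessian of $f_{\rm o}$ is $O(1/\Omega)$, uniformly in $A$. The Hessian of the last term of $f_a$ is $\phi_a''\,\omega(x/\Omega)\,aa^{\mathsf T}+O(1/\Omega)$. We can thus fix $\Omega$, independently of $A$, so that
$$\nabla^2f\succeq\tfrac58\mathrm{Id}-C\mathbf 1_{\mathbb B_{2\Omega}}aa^{\mathsf T}.$$
On $\mathbb B_{2\Omega}$ we have $\|\nabla f-Aa\|\le C'$ with $C'$ independent of $A$. There, $aa^{\mathsf T}\preceq2A^{-2}(\nabla f\nabla f^{\mathsf T}+C'^2\mathrm{Id})$. For large $A$ it follows that
$$\nabla^2f+\mathbf 1_{\mathbb B_{2\Omega}}\nabla f\nabla f^{\mathsf T}\succeq\tfrac12\mathrm{Id}.$$

Take a convex $C^2$ function $\Theta$ with $1\le\Theta'\le C''$, and with $\Theta''=\Theta'$ on a bounded interval that contains $f(\mathbb B_{2\Omega})$ for all $a$ and $P$. Then $\Theta\circ f$ is $\frac12$-strongly convex. Consequently $\langle\nabla f(x),y-x\rangle\ge0$ implies
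$$\Theta'(f(y))\langle\nabla f(y),y-x\rangle\ge\tfrac12\|y-x\|^2.$$
This is (1) with $\mu_0=1/(2C'')$. Finally, $f=\frac12\|x\|^2+Ax_1$ near $-Ae_1$, so this point is the minimizer. ∎

We now build the environment from parameters $0<W\le H\le1$ and $0<\epsilon\le1/(4A\Omega)$. Let $\xi^1,\dots,\xi^K$ be the points of $W\mathbb Z^M\cap\mathbb B_2$ with first coordinate in $(0,H]$. Then $K\ge cHW^{-M}$. Define a pair of wells, a wall and a tilt by
$$\beta_\nu(\xi)=W^2\sum_\pm\omega\Big(\frac{4(\xi\pm\xi^\nu)}W\Big),\quad\chi(\xi)=\xi_1^2\Big(1-\omega\Big(\frac{\xi_1}H\Big)\Big)\omega\Big(\frac\xi\Omega\Big),\quad\ell(\xi)=\xi_1\,\omega\Big(\frac\xi\Omega\Big).$$
The sets $\mathcal U_\nu=\{\beta_\nu>0\}$ are disjoint, and $0\le\beta_\nu\le W^2$. The three functions have $C^2$ norms bounded uniformly in $W$ and $H$. Fix $c_0\le1/4$ so that $c_0$ times the sum of these norms is at most $1/8$.

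Let $N=\lceil2A\epsilon T/\Gamma\rceil$. Independently and uniformly, draw one index $\nu$, one element $a_t\in\mathcal A$ for each round, and one sign for each block of $N$ rounds. Let $\sigma_t$ be the sign in force in round $t$, and let $\iota_t\in[-1,1]$ be a function of $\mathcal H_t$. Set
$$g^t(\epsilon\xi)=\epsilon^2\Big[f_{a_t}(\sigma_t\xi)+c_0\big(\chi(\xi)-\beta_\nu(\xi)+\iota_t\ell(\xi)\big)\Big].\tag{8}$$
Agent 1 holds $g^t$ and observes $\pm C_2$ with the correct mean, where the constant $C_2$ is at least twice the largest possible value of $|g^t|$ on $\Lambda$. The other agents hold and observe zero.

By Lemma 1, $m_t=-\sigma_tA\epsilon e_1$, so $\Gamma_T\le2A\epsilon T/N\le\Gamma$. Outside $\mathbb B_{1/2}$ all costs equal $\|x\|^2/2$, which gives Assumption 5. The modulus is $\mu_0$ and the Hessians are uniformly bounded. Multiplying costs and values by $\mu/\mu_0$ gives Assumptions 3 and 4 for a suitable $L_0$. We omit this constant factor.

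Fix an agent $i$, and write
$$X_t=x_i(t)/\epsilon,\qquad\alpha_t=\mathbb E[\sigma_t\mid\nu,\mathcal H_t],\qquad\Delta_t=(f_{\rm e}+c_0\chi+\alpha_tf_{\rm o}+c_0\iota_t\ell)(X_t).$$

**Lemma 2** *(a) If $N\epsilon^4\le1$, then $\mathbb E\alpha_t^2\le CN\epsilon^4$, and $|\alpha_t|\le C\sqrt{N\epsilon^4\ln T}$ with probability at least $1-1/T$.*

*(b) If $K\ge C_3\max\{1,T\epsilon^4W^4\}$ for a large constant $C_3$, then*
$$\mathbb ER_i^s(T)\ge\tfrac12c_0T\epsilon^2W^2+\epsilon^2\sum_t\mathbb E\Delta_t.\tag{9}$$

**Proof** Given $\mathcal H_t$, the law of the next states and queries is determined by the algorithm and does not depend on the hidden variables. Also, consider two laws on $\{\pm C_2\}$ whose means lie in $[-C_2/2,C_2/2]$ and differ by $d$. Their log-likelihood ratio is at most $C|d|$ in absolute value, and their relative entropy is at most $Cd^2$.

(a) Integrate out the $a_t$. Given $\nu$, the likelihood of $\mathcal H_t$ factorizes over blocks. Changing the sign changes the mean of an observation by at most $2\epsilon^2\sup|f_{\rm o}|$. The posterior log-odds $\lambda_t$ of $\sigma_t$ is therefore a sum of fewer than $N$ terms of size at most $C\epsilon^2$. Given the signs, $\nu$ and the past, each term has mean at most $C\epsilon^4$ in absolute value. Since $|\alpha_t|=|\tanh(\lambda_t/2)|\le|\lambda_t|$, the claims follow from orthogonality of martingale differences and Azuma's inequality.

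(b) Let $\mathbb P_\nu$ be the joint law of the signs, the $a_t$ and the history, given $\nu$. Let $\mathbb P_0$ be the same law with $\beta_\nu$ deleted from (8). By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\nu)$ is at most $C\epsilon^4W^4$ times the $\mathbb P_0$-expected number of queries of agent 1 in $\epsilon\,\mathcal U_\nu$. These numbers sum to at most $T$. Pinsker's and Jensen's inequalities give
$$\mathbb P(X_t\in\mathcal U_\nu)\le\frac1K+C\sqrt{T\epsilon^4W^4/K}\le\frac12.$$
By Lemma 1(c), the expected cost of the state is thus at least $\epsilon^2(\mathbb E\Delta_t-c_0W^2/2)$.

The benchmark is at most the average cost of the two points $\pm\epsilon\xi^\nu$. There $f_{\rm e}$ and $\chi$ vanish, and the odd terms cancel. This average therefore has expectation $-c_0\epsilon^2W^2$ per round, which proves (9). ∎

**Proof (Lower bounds in Theorems 1–3)** For Theorems 1 and 2, take $\epsilon=\gamma w/W$ with a small $\gamma>0$, and
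$$(W,H)=\begin{cases}(q^{-1/9},\,1),&\text{Theorem 1 with }M\le4,\\ (q^{-1/7},\,q^{-1/7}),&\text{Theorem 1 with }M\ge5,\\ (q^{-1/5},\,1),&\text{Theorem 2.}\end{cases}$$
In each case $K\ge cq^\kappa$, which tends to infinity with $T$. By (2),
$$T\epsilon^4W^4=\gamma^4q^\kappa,\qquad T\epsilon^2W^2=\gamma^2\mathcal R_\kappa,\qquad\frac{\epsilon^5T}\Gamma=\frac{\gamma^5}{qW^5}\le\gamma^5.$$
In particular $\epsilon\le\gamma$, and (9) holds when $\gamma$ is small.

*Theorem 1.* Take $\iota_t=0$, so that the costs are fixed in advance, and let $\gamma$ be a small constant. Since $\epsilon\ge\gamma T^{-1/4}\ge\Gamma/T$,
$$N\epsilon^4\le\frac{C\gamma^5}{qW^5}=\frac{C\gamma^5W^4}{H^2}.$$
We have $|f_{\rm o}(\xi)|\le A|\xi_1|$ everywhere, and $f_{\rm e}+c_0\chi\ge c_0\xi_1^2$ when $|\xi_1|\ge2H$. Hence $\Delta_t\ge-C(H|\alpha_t|+\alpha_t^2)$. Lemma 2(a) and $W\le H$ give $\mathbb E\Delta_t\ge-C\gamma^{5/2}W^2$. For small $\gamma$, the right side of (9) is at least $c_0\gamma^2\mathcal R_\kappa/4$. Some realization of the costs attains this bound.

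*Theorem 2.* Take $\gamma=1/\ln T$, and let $\iota_t$ be the sign of $\bar\ell_t=\mathbb E[\ell(X_t)\mid\mathcal H_t]$. Then $N\epsilon^4\le C\gamma^4$, so $|\alpha_t|=o(1)$ with probability at least $1-1/T$.

The bounded function $f_{\rm o}-A\ell$ vanishes on $\mathbb B_\Omega$, so $|f_{\rm o}-A\ell|\le Cf_{\rm e}$. For small $|\alpha_t|$ this yields
$$\mathbb E[\Delta_t\mid\nu,\mathcal H_t]\ge(c_0-A|\alpha_t|)\,|\bar\ell_t|\ge0.$$
In all cases $\Delta_t\ge-C$. Thus $\sum_t\mathbb E\Delta_t\ge-C$, and (9) gives the claim.

*Theorem 3.* Keep $\epsilon=(\Gamma/T)^{1/5}/\ln T$ and the rule for $\iota_t$, and take $(W,H)=(1/2,1)$, so that $K\ge2$. Now $X_t$ is a function of $\mathcal H_t$. In (8), replace $\nu$ by the first $\nu_t\in\{1,2\}$ with $X_t\notin\mathcal U_{\nu_t}$.

The proof of Lemma 2(a) is unchanged with $\alpha_t=\mathbb E[\sigma_t\mid\mathcal H_t]$. The preceding argument then shows that the expected total cost of the states is at least $-C$. The average over the four points $\pm\epsilon\xi^1,\pm\epsilon\xi^2$ has expected total cost $-c_0T\epsilon^2/8$. This proves the claim. ∎

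### 3.2 Upper Bounds

The regret is always at most $CT$, so we may assume $R\le T$. Until the final proof, no factor hidden in $\lesssim$ depends on $p$. With sums over epoch $k$, and for a signal $z$ of that epoch, put
$$S_k(u)=\sum_t\|u-m_t\|,\qquad D_k(u)=\sum_t\big(g^t(u)-\langle\pi_t,g^t\rangle\big),\qquad\Phi_z(u)=\sum_tz_tg^t(u).$$
The Hessians of $D_k$ and $\Phi_z$ have norm at most $L\tau_k$. In a complete epoch,
$$\tau_k\|u-u'\|\le S_k(u)+S_k(u').\tag{10}$$

**Lemma 3** *For $x\ne u$ in $\Lambda$, we have $\|\nabla g^t(x)\|\le L\|x-m_t\|$ and*
$$\Big\langle\nabla g^t(x),\frac{x-u}{\|x-u\|}\Big\rangle\ge\mu\|x-u\|-3L\|u-m_t\|.$$

**Proof** The point $m_t$ is interior, so $\nabla g^t(m_t)=0$. This gives the first claim. By (1), it also gives $\langle\nabla g^t(x),x-m_t\rangle\ge\mu\|x-m_t\|^2$, and hence $\mu\le L$. The case $x=m_t$ is now clear.

Otherwise, the unit vectors along $x-u$ and $x-m_t$ differ by at most $2\|u-m_t\|/\|x-m_t\|$. The left side is thus at least $\mu\|x-m_t\|-2L\|u-m_t\|$, and the triangle inequality finishes the proof. ∎

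**Lemma 4** *With high probability, every complete epoch satisfies*
$$\sum_t\|y_t-m_t\|\lesssim\tau_k^{4/5}\Gamma^{1/5}\quad\text{in the adaptive case},\tag{11}$$
$$\|\bar y_k-u\|\lesssim\tau_k^{-1/4}+S_k(u)/\tau_k\ \text{ for all }u\in Q\quad\text{in the oblivious case}.\tag{12}$$

**Proof** Let $u_t\in Q$ be determined before the query of round $t$. The function $\varphi(v)=(\|v\|^2+\delta^2)^{1/2}$ is $1$-Lipschitz and has Hessian norm at most $1/\delta$. It also satisfies $\|v\|^2/\varphi(v)\ge\varphi(v)-\delta$.

Put $\varphi_t=\varphi(y_t-u_t)$. Nonexpansiveness of the projection, Lemma 3 and (5) give
$$\varphi_{t+1}\le(1-\delta^4)\varphi_t+C\delta^5+C\delta^4\|u_t-m_t\|+\|u_{t+1}-u_t\|+\varepsilon_t,$$
where the $\varepsilon_t$ are martingale differences bounded by $C\delta^3$. Number the rounds of the epoch from $1$. Unrolling and applying Azuma's inequality, we get with high probability
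$$\varphi_{t+1}\lesssim(1-\delta^4)^t+\delta+\sum_{r\le t}(1-\delta^4)^{t-r}\big(\delta^4\|u_r-m_r\|+\|u_{r+1}-u_r\|\big).$$

Taking $u_t=m_t$ and summing gives $\sum_t\varphi_t\lesssim\tau_k\delta+\Gamma\delta^{-4}$. This proves (11) when $\Gamma\le\tau_k$, and (11) is trivial otherwise.

In the oblivious case, take $u_t$ equal to a fixed minimizer of $S_k$ on $Q$. This proves (12) at that point, and (10) extends it to all $u$. ∎

**Lemma 5** *There is $1\le\Xi\lesssim1$ such that, with high probability, the following holds in every epoch with $K_k\le T$. For all arms $a,a'$ and signals $z$,*
$$|\hat D_k(a)-D_k(a)|\le\Xi\sqrt{K_kT},\qquad\Phi_z(a)-\Phi_z(a')\le D_k(a)+D_k(a')+\Xi\sqrt{K_kT}.\tag{13}$$

**Proof** For a distribution on the arms chosen before round $t$, the estimated loss is unbiased, is bounded by $CK_k$, and has conditional second moment at most $CK_k$. By Freedman's inequality, the estimated and true total losses differ by $\lesssim\sqrt{K_kT}$. This applies to $\pi_t$ and to each of the at most $T^C$ experts, and it proves the first claim.

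Let $\lambda$ be the rate in Step 5, so that $\lambda|\hat g^t|\le1$. The estimated regret of exponential weights is at most $C\ln T/\lambda+\lambda\sum_t\langle\pi_t,(\hat g^t)^2\rangle$. Each summand lies in $[0,CK_k^2]$ and has conditional mean at most $CK_k$. With high probability their sum is therefore $\lesssim K_kT$. Hence the true regret to every expert is $\lesssim\sqrt{K_kT}$.

The true loss of $(a,a',z)$ is $\frac12\sum_t(g^t(a)+g^t(a'))-\frac12(\Phi_z(a)-\Phi_z(a'))$, which gives the second claim. ∎

Call epoch $k$ *light* if $\Xi\sqrt{K_kT}\le R$. This implies $K_k\le T$. On a cube of side $h$, multilinear interpolation of a function with Hessian norm at most $L\tau_k$ has error at most $ML\tau_kh^2/8$. In a light epoch, (4) and (13) with $a=a'$ therefore give
$$|\hat D_k(u)-D_k(u)|\le CR+\frac{Z_k(u)}{8J},\qquad D_k(u)\ge-CR-\frac{Z_k(u)}{8J}\qquad(u\in Q).\tag{14}$$

The main task is to show that all epochs are light. The next lemma exploits obliviousness. It shows that some signal is correlated with the gradient even when the blocks are too short for the sign of the gradient to be identified.

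**Lemma 6** *Let the environment be oblivious and $\Gamma\le\sqrt T$. There are a constant $A_1\ge2\sqrt M$ and a factor $1\le\Upsilon_1\lesssim1$ such that the following holds with high probability. Let $I$ be a sensor of side $b$ in a complete epoch $j$, with $\tau_jb^2\ge\Upsilon_1\sqrt T$. Suppose that some $u\in I$ satisfies $A_1\tau_jb\le S_j(u)<2A_1\tau_jb$. Then there are a signal $z$ and a coordinate $l$ with*
$$\partial_l\Phi_z(x)\gtrsim\tau_j\min\big\{b,\ b^{7/2}\sqrt{\tau_j/\Gamma}\big\}\qquad\text{for all }x\in I.\tag{15}$$
*The constant $A_1$ does not depend on $\Upsilon$.*

**Proof** Condition on the start of the epoch, and fix $I$ and $u$. Write $\tau=\tau_j$ and $s=A_1b$. Then $s\le2\sqrt M$, and $S_j\le3\tau s$ on $I$. In this proof $c$ and $C$ do not depend on $A_1$ or $\Upsilon$. By (5), the estimates of the sensor are bounded by $\Sigma/b$ for some $\Sigma\lesssim1$.

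Choose the largest powers of two with
$$N\le\frac{c_1\tau s}\Gamma,\qquad\eta\le\min\Big\{\frac1{Ns},\ \frac{c_1b}{\Sigma\sqrt{N\ln T}}\Big\},$$
where $c_1$ is a small constant. The hypotheses give $Ns\ge c\Upsilon_1$ and $\tau b^4\ge\Upsilon_1^2$. For large $\Upsilon_1$, the numbers $N$ and $\eta$ lie in the ranges allowed in Step 4.

*The partial sums of the gradient are large.* Let $Y_t(x)$ be the sum of the gradients at $x$ from the start of the current block through round $t$. Consider a block $B$ with first minimizer $m_B$ and deviation $\Gamma_B$. By Lemma 3, its $r$th partial sum at $u$ has norm at least $r(\mu\|u-m_B\|-3L\Gamma_B)$. Hence
$$\sum_{t\in B}\|Y_t(u)\|\ge\frac N2\Big(\mu\sum_{t\in B}\|u-m_t\|-4LN\Gamma_B\Big).$$
For small $c_1$, summing over blocks gives $\sum_t\|Y_t(u)\|\ge\mu N\tau s/4$. Moreover, $\|Y_t(x)-Y_t(u)\|\le CNb$ on $I$. If $A_1$ is large, there is thus a single coordinate $l$ with
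$$\sum_t|Y_t(x)_l|\ge cN\tau s\qquad\text{for all }x\in I.\tag{16}$$

*The signal gains from them.* Let $z$ be the signal (6) with these $l,N,\eta$, and fix $x\in I$. Put
$$d_t=\eta\,\partial_lg^t(x),\qquad\varepsilon_t=\eta(\hat\nabla_t-\mathbb E_t\hat\nabla_t)_l.$$
Let $U_t$ and $\zeta_t$ be their respective partial sums within a block, with $U_0=\zeta_0=0$. Because the environment is oblivious, $d_t$ and $U_t$ are deterministic.

By Lemma 3, $\sum_t|d_t|\le C\eta\tau s$ and $\sum_td_t^2\le C\eta^2\tau s$ over the epoch. Also $|\varepsilon_t|\le2\eta\Sigma/b$. By Azuma's inequality and the choice of $\eta$, all $|\zeta_t|$ are at most $1/8$ with high probability.

Put $\psi_t=\psi(U_{t-1}+\zeta_{t-1})$ and $\theta_t=1-(t-1)/N$. The bias bound in (5) and the Hessian bound give $|z_t-\theta_t\psi_t|\le C\eta Nb$. Therefore
$$\eta\,\partial_l\Phi_z(x)=\sum_tz_td_t\ge\sum_t\theta_t\psi_td_t-C\eta^2N\tau bs.\tag{17}$$

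Let $\Psi(U)=\int_0^U\psi$ and $\mathcal E(U,\zeta)=\Psi(U+\zeta)-\zeta^2/2$. Since $\psi$ is $1$-Lipschitz,
$$\mathcal E(U_t,\zeta_t)-\mathcal E(U_{t-1},\zeta_{t-1})\le\psi_td_t+\tfrac12d_t^2+(\psi_t-\zeta_{t-1}+d_t)\varepsilon_t.\tag{18}$$
The term $\varepsilon_t^2$ has cancelled here. For $|\zeta|\le1/8$ we also have
$$\mathcal E(U,\zeta)\ge\tfrac12\Psi(U)+\zeta\psi(U).\tag{19}$$
Indeed, if $|U|\le1/2$, then $\mathcal E=U^2/2+U\zeta$. Otherwise (19) follows from the convexity of $\Psi$ and $\Psi(U)\ge1/8$.

In each block, sum (18) over $t\le r$, apply (19), and average over $r=1,\dots,N$. Adding the blocks gives
$$\sum_t\theta_t\psi_td_t\ge\frac V{2N}-\frac12\sum_td_t^2+\sum_tk_t\varepsilon_t,\qquad V=\sum_t\Psi(U_t),$$
where, within each block,
$$k_t=\frac1N\sum_{r=t}^N\psi(U_r)-\theta_t\big(\psi_t-\psi(\zeta_{t-1})+d_t\big).$$
The coefficient $k_t$ is determined before round $t$. It has the deterministic bound
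$$|k_t|\le\frac1N\sum_{r=1}^N|\psi(U_r)|+2|\psi(U_{t-1})|+|d_t|.$$
Since $\psi^2\le2\Psi$, the squares of these bounds sum to at most $C(V+\sum_td_t^2)$. By Azuma's and Young's inequalities, with high probability,
$$\Big|\sum_tk_t\varepsilon_t\Big|\le\frac{V+\sum_td_t^2}{4N}+\frac{CN\eta^2\Sigma^2\ln T}{b^2}.$$
Jensen's inequality, (16) and $\eta Ns\le1$ give $V\ge c\tau(\eta Ns)^2$. Substituting into (17),
$$\partial_l\Phi_z(x)\ge\eta N\tau s^2\Big(c-\frac C{A_1}-\frac C{Ns}-\frac{C\Sigma^2\ln T}{\tau b^4}\Big).$$

Choose first $A_1$ and then $\Upsilon_1$ so that the bracket is at least $c/2$. The definitions of $N$ and $\eta$ now give (15) at $x$. The right side of (15) is at least $1$, and $\partial_l\Phi_z$ is $LT$-Lipschitz. A union bound over a $T^{-2}$-net of $I$ completes the proof. ∎

From now on we work on the events of Lemmas 4 and 5, and of Lemma 6 in the oblivious case. Suppose that epochs $0,\dots,k$ are complete and light, and write $\tau=\tau_k$. Fix a side length $h$. By (3), in every cell of side $h$ that is split in epoch $k+1$ we can select a point $u$ with
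$$R+\frac{Z_{k+1}(u)}{JML}<2\tau h^2.$$
We call it the *witness* of the cell. By (4) and (14),
$$\tau_jh_j(u)^2\le2\tau h^2,\qquad D_j(u)\lesssim\tau h^2\qquad(j\le k).\tag{20}$$

**Lemma 7** *For all witnesses $u,u'$ and every signal $z$ of an epoch $j\le k$,*
$$|\Phi_z(u)-\Phi_z(u')|\lesssim\tau h^2,\qquad\|\nabla\Phi_z(u)\|\lesssim\tau h.$$

**Proof** Average the second inequality of (13) over the vertices of the leaves containing $u$ and $u'$, using the interpolation weights. The first claim follows from (20) and symmetry.

Let $h'=\max\{h,h_j(u)\}$, so that $\tau_jh'^2\le2\tau h^2$. The cell of side $h'$ containing $u$ belongs to the tree of epoch $j$. Hence the points $u_\pm=u\pm h'e_l$ lie in cubes of side $h'$ whose vertices are arms. The same averaging and Taylor's formula give
$$|\Phi_z(u_+)-\Phi_z(u_-)|\le D_j(u_+)+D_j(u_-)+C\tau h^2\le2D_j(u)+C\tau h^2\lesssim\tau h^2.$$
Thus $h'|\partial_l\Phi_z(u)|\lesssim\tau h^2$, and $h'\ge h$ gives the second claim. ∎

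**Lemma 8** *Let $q_h=\Gamma/(\tau h^5)$, and let $p$ be large. The number of cells of side $h$ split in epoch $k+1$ is $\lesssim(1+q_h)^\kappa$, with $\kappa$ as in Theorem 1 or Theorem 2, respectively.*

**Proof** *Adaptive case.* Let $u$ be a witness, and let $a$ be a vertex of its leaf in epoch $k$. By (20), $\|a-u\|\le Ch$. Let $z^1,\dots,z^M$ be the signals attached to $a$. By Lemmas 3 and 7,
$$\mu S_k(a)-4L\sum_t\|y_t-m_t\|\le\sum_l\partial_l\Phi_{z^l}(a)\lesssim\tau h.$$
Together with (11), this gives $S_k(u)\lesssim\tau h(1+q_h^{1/5})$. By (10), the set of witnesses has diameter $\lesssim h(1+q_h^{1/5})$, and the claim follows.

*Oblivious case.* For a witness $u$, let $j\le k$ maximize $S_j(u)$. By (10), the witnesses with $S_j(u)\le A_1\tau h$ occupy $O(1)$ cells.

For any other witness, let $b$ be the power of two with $A_1\tau_jb\le S_j(u)<2A_1\tau_jb$, and put $r=\tau_jb/\tau$. Then $r>h/2$. All these lengths are powers of two, so $h\le r\le b\le1$. Group the witnesses by $(j,b)$. There are $\lesssim1$ groups. Since $S_k(u)<2A_1\tau r$, each group has diameter at most $4A_1r$.

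For large $p$ we have $\tau_jb^2\ge\tau h^2>R/2\ge\Upsilon_1\sqrt T$. In particular, $j\ge1$ and $b\ge\tau_j^{-1/4}$. As $S_{j-1}(u)\le S_j(u)$, (12) gives $\|\bar y_{j-1}-u\|\lesssim b$. The hidden factor depends only on $A_1$ and the tracker, and we take it as $\Upsilon$. The cell of side $b$ containing $u$ is then a sensor to which Lemma 6 applies.

Each group meets $O(1)$ cells of side $b$. Fix a group and one such sensor $I$. Let $\mathcal S\subset I$ be the union of the split cells whose witnesses belong to both, and put $X=r/h\ge1$. Since $\tau_jb=\tau r$ and $b\ge r$, (15) gives
$$\partial_l\Phi_z\gtrsim\tau h\vartheta\ \text{ on }I,\qquad\vartheta=\min\{X,\ X^{7/2}q_h^{-1/2}\}.$$
Lemma 7 forces $\vartheta\lesssim1$. The set $\mathcal S$ has diameter at most $Cr$, so it contains at most $CX^M$ cells of side $h$. If $\vartheta=X$, this number is $\lesssim1$.

Otherwise $X\lesssim q_h^{1/7}$. By Lemma 7 and the Hessian bound, $\Phi_z$ varies by $\lesssim\tau h^2$ on $\mathcal S$. Every line parallel to $e_l$ therefore meets $\mathcal S$ in a set of length $\lesssim h/\vartheta$. Comparing volumes, the number of cells in $\mathcal S$ is
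$$\lesssim\min\{X^M,\ X^{M-9/2}q_h^{1/2}\}.$$
If $M\le4$, the second entry decreases in $X$ and meets the first at $X=q_h^{1/9}$. The minimum is then at most $q_h^{M/9}$. If $M\ge5$, the second entry increases in $X$, and $X\lesssim q_h^{1/7}$ makes it $\lesssim q_h^{(M-1)/7}$. ∎

**Proof (Upper bounds in Theorems 1 and 2)** Epoch $0$ has $4^M$ arms and is light. Suppose that epochs $0,\dots,k$ are light. A cell split in epoch $k+1$ has $2\tau_kh^2>R\ge Tw^2$. By (2) and $\tau_k\le T$, this gives $q_h\le Cq$.

There are $O(\ln T)$ possible side lengths, so Lemma 8 yields $K_{k+1}\lesssim q^\kappa=\mathcal R_\kappa^2/T$. For a large constant $p$, epoch $k+1$ is therefore light. By induction, all epochs are light.

Fix $u\in Q$, and let $Z=\max\{0,\max_k\hat D_k(u)\}$. If $Z>0$, apply the first part of (14) to a maximizing epoch. Apply the second part to all remaining epochs. There are at most $J$ epochs, so
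$$\sum_kD_k(u)\ge Z-J\Big(CR+\frac Z{8J}\Big)\ge-CJR.$$
With high probability this holds for all $u\in Q$ at once, and the failure event contributes $O(1)$ to the expectation.

The conditional expected cost of the state is $\langle\pi_t,g^t\rangle$. Summing over the $nG+1$ copies and using Assumption 5 gives $\mathbb ER_i^s(T)\le CJR\lesssim\mathcal R_\kappa$. ∎

## 4 An Example

Write a rate as $\sqrt T(T^{1/4}\Gamma)^{s}$, ignoring logarithms. Convex costs have $s=0$. Under their respective hypotheses, Theorems 1–3 give the following values of $s$.

| Dimension $M$ | 1 | 2 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Minimax, oblivious | 2/41 | 2/23 | 1/7 | 1/6 | 18/73 |
| Minimax, adaptive | 2/25 | 2/15 | 1/5 | 2/9 | 2/7 |
| Predictable algorithms, adaptive (lower bound) | 2/5 | 2/5 | 2/5 | 2/5 | 2/5 |

Take $M=1$ and $\Gamma=T^{1/3}$, where the bound of [1] is no longer sublinear. The minimax static regret is about $T^{0.528}$ in oblivious environments and $T^{0.547}$ in adaptive ones. In adaptive environments, no choice of step sizes brings the algorithm of [1] below the order $T^{11/15}\approx T^{0.733}$, up to logarithms.

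## 5 Conclusions

Under Assumptions 1–5, in fixed dimension and with sufficiently large $L$ and $C_1$, we have determined the minimax static regret up to logarithmic factors. In contrast with the convex case, the deviation of the minimizers cannot be removed from the bound. In adaptive environments, the optimal rate also requires randomized states.

The algorithm is designed to establish the rate. Its constants are exponential in $M$, and it uses flooding and a known $\Gamma$. We have not determined the oblivious rate for $\Gamma>\sqrt T$, or the rates for minimizers on the boundary of $\Lambda$.
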